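# Redundant Identifiers Are the Price of Generalization in Generative Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative retrieval (GR) can serve a new corpus without retraining, by masking the document identifiers (docIDs) that the corpus does not contain. Wu et al. (SIGIR 2025) showed that masks and beam search degrade even a Bayes-optimal model. Their work leaves open whether better docIDs, training targets or decoders remove the problem, and at what price.

We optimize over all three. Let $N$ be the size of the unseen corpus and $R$ the number of docIDs per document.

(i) Ordinary constrained beam search on the cross-entropy-optimal model matches every other model and decoder, up to a factor $N^{o(1)}$ in cost, once $R$ is increased by a polynomial factor.

(ii) For Gaussian documents and an arbitrary query set, the $\ln R$ needed for decoding cost $N^\tau$ is bounded on both sides by the metric entropy of the queries. This determines the best cost exponent attainable with polynomially many docIDs.

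(iii) For quantized queries of dimension $r\gg\ln N$, we find the exact trade-off. For sign vectors it is
$$\ln R=r\Big(\ln 2-\mathsf h\big(\tfrac{\tau}{1+\tau}\big)+o(1)\Big),$$
where $\mathsf h$ is the binary entropy. With subexponentially many docIDs per document, every system then has cost $N^{1-o(1)}$, however concentrated relevance is.

## 1 Introduction

A generative retriever answers a query by generating a docID token by token [17]. A prefix tree of the corpus specifies which tokens are allowed. This suggests a general-purpose retriever: train one model on all possible documents, and adapt it to each corpus by replacing the tree.

**Generalization through constraints.** Wu et al. [19] studied this proposal with a Bayes-optimal model and a randomly sampled downstream corpus. They proved that masking distorts the first-step marginal distribution. Separately, they proved that ranking branches by marginals loses recall. They discussed two remedies, *aggregation* of relevant documents in few branches and *amplification* of their scores, and argued informally that aggregation wastes code space.

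**Is the limitation inherent?** These results concern one decoder and one-to-one docIDs that are not optimized for relevance. A learned tokenizer, several docIDs per document or a look-ahead decoder might avoid them. Wu et al. list the structure of docIDs and the interaction between constraints and beam search as unresolved. Deciding whether the limitation is inherent requires a lower bound for every design, together with a design that attains it.

**Main findings.**

1. **Beam search** (Section 4.1). Any system can be compiled into docIDs on which standard training and standard beam search perform essentially as well. The compilation multiplies the number of docIDs by a polynomial in $N$.
2. **Constraints** (Section 4.2). Every system with $R$ docIDs per document yields a polytope with $RN^{O(1)}$ vertices that lies close to all queries it answers cheaply. This holds for branches of any shape and for adaptive decoders.
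3. **Trade-off** (Section 4.3). These two results identify the redundant bits of a docID with the rate of a lossy code for the *queries*. For quantized query embeddings we compute this rate exactly.

**Contributions.** To our knowledge, these are the first matching bounds for generalization in GR that range over all docID designs, models and decoders. The main new tool is a structure theorem for Gaussian space: the shifts that make a rare set likely are covered by few half-spaces, with a sharp constant (Lemmas B.2 and B.3).

## 2 Related work

**Generative retrieval.** Our setting is that of Wu et al. [19]. Zhang et al. [21] show that GR can approximate any relevance distribution, but do not bound the cost of decoding. Several docIDs per document occur in substring identifiers [4], few-shot indexing [2] and permuted trees [15]. Hou et al. [12] prepend a random latent token to improve expressiveness. Our construction also uses latent tokens, but their law depends on the document and is chosen to steer the beam.

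**Beam search.** Zeng et al. [20] observe that beam search prunes relevant prefixes, and add look-ahead scores. Zhuo et al. [22] obtain optimality under beam search on a fixed corpus by changing the training target. We keep the target and the decoder, change only the docIDs, and evaluate on an unseen corpus.

**Filters for similarity search.** The closest mathematical work concerns data-independent filters. The half-spaces in our upper bounds are the spherical filters of Becker et al. [3] and Laarhoven [14], with directions adapted to the query set. Andoni et al. [1] and Christiani [6] prove matching space–time bounds for random instances with polynomial space. Kirshanova and Laarhoven [13] show that caps are optimal for the uniform sphere. Dubiner [8] gives information-theoretic bounds for bucketing with independent coordinates, and our single-letter formula is in that spirit.

These converses use a product or rotation-invariant law. Ours holds for every query set and allows adaptive access to the corpus. It also resolves the exponent of $N$ when the number of filters is superpolynomial.

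**Techniques.** Lemma B.2 uses Eldan's stochastic localization [9]. That a rare set has few important directions is also the theme of Chang's lemma [5] and of Eldan's work on low-complexity measures [10]. We further use Maurey's sampling argument [18] and standard coding arguments from rate–distortion theory [7].

## 3 Preliminaries

**Complete and downstream corpus.** The complete corpus $\mathcal D$ and the query set $\mathcal Q$ are finite, and $\mu$ is the uniform measure on $\mathcal D$. Each query has a relevance distribution $\Pr(d\mid q)$. As in [19], the downstream corpus $C$ contains each document independently with probability $p=N/|\mathcal D|\le 1/2$. The target $d^*$ is the most relevant document of $C$. Ties between documents are always broken by one fixed order.

**DocID schemes.** A scheme assigns to each document a distribution over strings in $[k]^m$, where $m<N$. The strings of positive probability are its docIDs, and no two documents share one. The scheme may depend on all relevance distributions, but not on $C$.

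For a prefix $v$, let $\kappa_v(d)$ be the probability that the docID of $d$ begins with $v$. The *branch* of $v$ is $A_v=\{d:\kappa_v(d)>0\}$, and $v$ is *valid* if $A_v$ meets $C$. The *redundancy* $R$ is the average number of docIDs per document. Thus
$$\sum_v\mu(A_v)\le (m+1)R\le NR.\tag{1}$$

**Systems.** A *system* is a scheme together with a randomized algorithm. The algorithm knows the query and all relevance distributions, and has unlimited computing power. It learns about $C$ only by testing prefixes for validity, adaptively and in any order. It outputs a docID that it has found valid, or gives up.

Its *cost* $T$ is the maximum number of tests. Its *recall* on $q$ is the probability that the output names $d^*$. This definition covers every training objective and every decoder that sees the corpus through masks. Returning a list gives no advantage, since the algorithm can select the best member itself.

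**Standard systems.** Sample training docIDs from the scheme. The minimizer of teacher-forced cross-entropy then has marginals
$$\Pr(v\mid q)=\sum_d\kappa_v(d)\Pr(d\mid q).$$
A *standard system* runs constrained beam search of width $B$ on this model, at cost at most $Bkm$. It returns the docID $z$ in the final beam with the largest $\Pr(z\mid q)$. Pruning may use either $\Pr(v\mid q)$ or the product of the masked and renormalized token probabilities. Our results hold for both scores.

**Gaussian relevance.** Divide the line into $g\ge N^4$ intervals of equal standard Gaussian measure. Let $[x]$ round each coordinate of $x\in\mathbb R^r$ to the median of its interval. Let $\mathcal D$ consist of the $g^r$ rounded vectors. The queries form *any* set of unit vectors whose coordinates take at most $g$ values in total, and
$$\Pr(d\mid q)\propto e^{\beta\langle q,d\rangle},\qquad \beta>0,\qquad r,\ \ln g,\ \beta\le N^{o(1)}.$$
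The parameter $\beta$ controls concentration. The logits of two queries have correlation essentially $\langle q,q'\rangle$, which is the structure a semantic tokenizer can exploit.

**Notation.** All limits are as $N\to\infty$, uniformly over queries, and inequalities are claimed for large $N$. Entropies are in nats.

| Symbol | Description |
|---|---|
| $\mathcal D,\ C,\ N$ | complete corpus, downstream corpus, its expected size |
| $k,\ m,\ B$ | vocabulary size, docID length, beam width |
| $R,\ T$ | redundancy and cost |
| $\tau$ | a fixed cost exponent in $(0,1)$ |
| $s$ | $\sqrt{2\ln N}$ |
| $\gamma_y,\ \gamma$ | the laws $\mathcal N(y,I_r)$ and $\mathcal N(0,I_r)$ |

## 4 Theoretical analysis

This section presents the results and the ideas behind them. Formal statements and complete proofs are in the appendices.

### 4.1 Beam search on marginals matches every decoder

The first result needs no Gaussian assumption. Suppose the distributions $\Pr(\cdot\mid q)$ are linearly independent, as they generically are when $|\mathcal D|\ge|\mathcal Q|$. Theorem A.3 shows, under mild size conditions, that any system can be replaced by a standard one with
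$$R'\le RN^5,\qquad T'\le TN^{o(1)},\tag{2}$$
and with recall smaller by at most $o(1)$ on every query.

**Removing adaptivity.** Delete the retrieved document from the corpus and run the decoder again. One of the branches that it now finds empty must contain that document. Runs on a few independent corpora therefore give a fixed list of small branches that is as useful as the decoder.

**Writing the list into the docIDs.** Each docID begins with latent tokens whose probabilities depend very slightly on the document. By linear independence, these perturbations can make each query prefer any prescribed set of prefixes. The beam therefore arrives at the list of that query. Further tokens remove the probability mass outside the listed branches, and the last tokens name the document.

### 4.2 Constraints force a polytope close to the queries

Now assume Gaussian relevance, and consider any system of cost $N^{\tau+o(1)}$. Theorem B.4 gives a polytope in the unit ball with at most $RN^{15}$ vertices and the following property. For every query $q$ with recall at least $1/\ln N$, the polytope contains a point $u$ with
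$$\langle u,q\rangle+\sqrt{\tau\,(1-|u|^2)}\ \ge\ 1-o(1).\tag{3}$$

To interpret Eq. (3), think of the target as $sq$ plus standard Gaussian noise. Suppose the decoder inspects $N^\tau$ half-spaces $\{x:\langle w,x\rangle\ge s\}$, whose unit normals have mean $u$. The mean contributes $s\langle u,q\rangle$ to the target's projection. The best of $N^\tau$ independent fluctuations adds $s\sqrt{\tau(1-|u|^2)}$. The sum must reach $s$. The theorem shows that this condition is necessary even when the branches are arbitrary sets.

### 4.3 Redundancy as a trade-off factor

**Arbitrary query sets.** Let $\mathsf H(t)$ be the logarithm of the least number of balls of squared radius $t$ that cover $\mathcal Q$. By Theorem C.1, the redundancy needed for cost $N^{\tau+o(1)}$ and high recall on all queries satisfies
$$\frac{\mathsf H(\tau+1/j)}{j+1}-15\ln N\ \le\ \ln R\ \le\ \mathsf H(\tau)+\ln N\tag{4}$$
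for every fixed integer $j\ge1$. With polynomially many docIDs per document, the infimum of the attainable cost exponents is therefore exactly
$$\inf\{t:\mathsf H(t)=O(\ln N)\}.$$
This is the squared error of the best polynomial-size quantizer of the queries.

**Quantized queries.** Fix a finitely supported real distribution $\nu$ with rational probabilities and second moment $1$. Let $\mathcal Q_\nu$ consist of all $q$ for which the coordinates of $\sqrt r\,q$ have empirical distribution $\nu$.

For $Q\sim\nu$ and a finitely valued real variable $W$, write $\bar W=\mathbb E[W\mid Q]$. Define
$$\mathsf I_\nu(\tau)=\inf\Big\{I(Q;W):\ \mathbb EW^2\le1,\ \ \mathbb E[QW]+\sqrt{\tau(1-\mathbb E\bar W^2)}\ge1\Big\}.\tag{5}$$
When $r/\ln N\to\infty$, Theorem C.2 shows that the optimal redundancy is
$$\ln R=r\,\big(\mathsf I_\nu(\tau)+o(1)\big).\tag{6}$$
At this rate a standard system has recall tending to one on every query. At any smaller rate, every system has average recall tending to zero.

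## 5 What concentration can and cannot achieve

### 5.1 Aggregation has an exact price

Since $k^m\ge R|\mathcal D|$, a docID needs at least $\log_2R$ bits beyond those that name the document. Eqs. (4) and (6) therefore make the redundancy argument of [19] quantitative. The extra length is governed by the diversity of the queries. For $\mathcal Q_\nu$, its leading term does not depend on the corpus size.

### 5.2 Amplification does not change the trade-off

Neither equation contains $\beta$. The lower bounds already allow arbitrary scores, including the max-heap scores of [22]. The upper bounds work even when relevance is nearly flat. Thus, once docIDs are optimized, concentration has no effect on the trade-off at this precision.

## 6 A worked example

Let the queries be balanced sign vectors scaled to unit length. Corollary C.3 gives
$$\mathsf I_\nu(\tau)=\ln2-\mathsf h\big(\tau/(1+\tau)\big).$$
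The table evaluates this formula.

| Cost | $N^{0.9}$ | $N^{0.75}$ | $N^{0.5}$ | $N^{0.25}$ | $N^{0.1}$ |
|---|---|---|---|---|---|
| Redundant bits per dimension | 0.002 | 0.015 | 0.082 | 0.278 | 0.561 |

The rate is positive for every $\tau<1$. So any system with $R=e^{o(r)}$ and constant average recall has cost at least $N^{1-o(1)}$. This includes every one-to-one tokenizer fixed before the downstream corpus is seen, with any model and any decoder.

## 7 Limitations

The trade-off is asymptotic and assumes Gaussian documents. We report no experiments. The additive $O(\ln N)$ terms mean that we do not distinguish between different polynomial redundancies. For general query sets, Eq. (4) does not determine the leading constant of $\ln R$.

The upper bounds use the exact Bayes-optimal model. The score differences that steer the beam can be extremely small, and we do not claim that the scheme can be built or learned efficiently.

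The lower bounds apply to imperfect models as well. They do not cover methods that retrain on $C$, fit the tokenizer to $C$, or store statistics of $C$ other than validity.

## 8 Conclusion

The two limitations identified by Wu et al. behave differently when the whole system is optimized. The loss from beam search on marginals disappears with polynomial redundancy. The loss from constraints remains for every decoder, and its price is determined by the geometry of the queries. A natural next question is how much of the optimal trade-off survives when the marginals must be learned from data.

# Appendix

## A Optimality of standard systems

A *list index* is a family $\mathcal A$ of subsets of $\mathcal D$ with a list $\mathcal L_q\subseteq\mathcal A$ for each query, all independent of $C$. Its *coverage* on $q$ is $\Pr[d^*\in\bigcup\mathcal L_q]$. It has *load* $L\ge1$ if
$$\sum_{A\in\mathcal L_q}\big(1+N\mu(A)\big)\le L\qquad\text{for all }q.$$

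**Lemma A.1 (From systems to lists).** Every system with redundancy $R$ and cost $T\le N$ yields a list index with
$$|\mathcal A|\le RN^4,\qquad \mu(A)\le\frac{\ln(RN^4)}{N}\ \ (A\in\mathcal A),\qquad|\mathcal L_q|\le T\lceil\ln^3N\rceil.$$
Its coverage on each query is at least the recall minus $O(\ln^{-2}N)$.

*Proof.* Put $\lambda=\ln(RN^4)$. Let $\mathcal A$ consist of the branches with $N^{-3}\le\mu(A_v)\le\lambda/N$. Eq. (1) gives the bound on $|\mathcal A|$.

Fix $q$, and consider the branches that the run on $C$ tests and finds disjoint from $C$. Let $U(C)$ be the union of those in $\mathcal A$, and $U'(C)$ the union of the others. By Eq. (1), at most $RN^2$ branches have measure above $\lambda/N$. Each of these misses $C$ with probability at most $e^{-\lambda}$. Hence
$$\mathbb E\,\mu(U'(C))\le TN^{-3}+RN^2e^{-\lambda}\le2N^{-2}.$$

Suppose the run on $C$ outputs $d$, and run on $C\setminus\{d\}$ with the same coins. Some test must get a different answer, because the output docID is no longer valid. The first such test concerns a branch that contains $d$ and misses $C\setminus\{d\}$. Thus $d\in U(C\setminus\{d\})\cup U'(C\setminus\{d\})$.

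Let $f(d)=\Pr[d\in U(C)]$ and $f'(d)=\Pr[d\in U'(C)]$. The event $d\in C$ is independent of $C\setminus\{d\}$, and $U(C)$ misses $C$. Therefore
$$\Pr\big[d\in C,\ d\in U(C\setminus\{d\})\big]=\frac p{1-p}f(d),$$
and likewise for $U'$. So the probability $\omega(d)$ of succeeding with output $d$ is at most $2p(f(d)+f'(d))$. Moreover, $\sum_d2pf'(d)=2N\,\mathbb E\mu(U'(C))\le4/N$.

Perform $n=\lceil\ln^3N\rceil$ independent runs on fresh corpora. Let $\mathcal L_q$ collect the members of $\mathcal A$ found empty in these runs. Its expected coverage is at least $\sum_d\omega(d)(1-e^{-nf(d)})$.

Let $F$ contain the $\lceil(\ln N)/p\rceil$ most relevant documents, so that $\sum_{d\notin F}\omega(d)\le1/N$. The expected coverage falls short of the recall by at most
$$\frac5N+2p|F|\max_{t\ge0}te^{-nt}=O(\ln^{-2}N).$$
Fix an outcome of the runs that is at least as good as the expectation. ∎

**Lemma A.2 (From lists to beam search).** Suppose the distributions $\Pr(\cdot\mid q)$ are linearly independent and $\Pr(d\mid q)\ge e^{-\ell}$ for all $d,q$. Take a list index of load $L$, with $\ell,\ln|\mathcal A|,\ln L\le N^{o(1)}$. There is a standard system with
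$$k=3,\qquad m\le N^{o(1)},\qquad T\le LN^{o(1)},\qquad R\le(|\mathcal A|+L)N^{o(1)}.$$
Its recall on each query is at least the coverage minus $O(\ln^{-2}N)$.

*Proof.* Let $B$ be the least power of two that is at least $L\ln^3N$. Fix a set $A_0$ of $\lceil(\ln N)/p\rceil$ documents and add it to every member of $\mathcal A$. By Markov's inequality, for each $q$ the event
$$C\cap A_0\ne\emptyset\quad\text{and}\quad\sum_{A\in\mathcal L_q}|A\cap C|\le B\tag{7}$$
has probability $1-O(\ln^{-2}N)$.

We use tokens $0,1,2$ and specify the weights $\kappa_v$. Token $2$ always receives the remainder $\kappa_v-\kappa_{v0}-\kappa_{v1}$, and we call $v2$ an *exit*.

*Routing.* Take the binary tree of least depth $t$ with $2^t\ge|\mathcal A|+B$. Label one leaf with each member of $\mathcal A$, and the other leaves with $\emptyset$.

Let $S_{q,t}$ consist of the leaves of $\mathcal L_q$, padded with $\emptyset$-leaves to size $B$. Going upward, choose a set $S_{q,j}$ of $\min(2^j,B)$ nodes at depth $j$ that contains the parents of $S_{q,j+1}$.

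At depths with $2^j\le B$, set $\kappa_v\equiv c_j:=2^{-j}$. At later depths, set $c_j=\frac25c_{j-1}$ and $\kappa_v=c_j(1+\varepsilon\phi_v)$, where
$$\sum_d\phi_v(d)\Pr(d\mid q)=\mathbb 1[v\in S_{q,j}]\qquad\text{for all }q.$$
These functions exist by linear independence. Choose $\varepsilon>0$ so that $\varepsilon\|\phi_v\|_\infty\le0.01$ for all $v$. Exit weights at these depths then lie between $0.18c_{j-1}$ and $0.22c_{j-1}$. In particular, they are positive and below $c_j$.

*Steering.* Put $c=\frac23c_t$ and $J=\lceil3\ell\rceil$. Below a leaf $v$ with label $A$, attach a chain with weights
$$\kappa_{v0^{j+1}}=c\big(\mathbb 1_A+(2/3)^j\,\mathbb 1_{\mathcal D\setminus A}\big),\qquad0\le j\le J.$$
End it with the *entry* $v0^{J+2}$, of weight $c\,\mathbb 1_A$. Token $1$ is unused along the chain. The exit weights are as follows.

- At step $j=0$, the weight is positive and at most $0.35c_t<c$.
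- At step $1\le j\le J$, it is $\frac c2(2/3)^j\,\mathbb 1_{\mathcal D\setminus A}$.
- Beside the entry, it is $c(2/3)^J\,\mathbb 1_{\mathcal D\setminus A}$, which is below $ce^{-\ell}$.

*Naming.* Follow every exit and entry by a fixed-length binary name of the document, and pad to a common length. Each document has at most $2^t(J+4)$ docIDs. Since $\ln|\mathcal D|\le\ell$, we have $m=O(t+\ell)$. This gives the stated bounds on $m$, $T$ and $R$.

*Decoding.* Assume Eq. (7). Under either scoring rule, scores are at least $\Pr(v\mid q)$ and never increase along a path.

A valid exit has score exactly $\Pr(v\mid q)$, because no token of positive probability is masked on the way to it. Indeed, all routing nodes, routing exits, chain nodes and first chain exits have full support. The later exits of a chain share one support, and each entry of nonzero weight contains $A_0$.

By induction, the beam at routing depth $j$ is $S_{q,j}$. When $2^j>B$, its $B$ members score $c_j(1+\varepsilon)$, while all competitors score at most $c_j$. At steering step $j$, the $B$ chain nodes score at least $c(2/3)^j$ and every valid exit scores less. So the beam follows these chains.

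From the entry level onward, every valid prefix at or below an entry scores at least $ce^{-\ell}$, and every other candidate scores less. By Eq. (7), there are at most $B$ prefixes of the first kind at each level. All of them survive.

The final beam thus contains, for each $d\in C\cap\bigcup\mathcal L_q$, a docID of probability $c\Pr(d\mid q)$. Its members below exits have probability less than $ce^{-\ell}$. So $d^*$ is returned whenever it is covered. ∎

**Theorem A.3 (Standard systems are optimal).** Suppose the relevance distributions are linearly independent and bounded below by $e^{-N^{o(1)}}$. Take any system with $T\le N$ and $\ln R\le N^{o(1)}$. There is a standard system with redundancy at most $RN^5$ and cost at most $TN^{o(1)}$ whose recall on every query is smaller by at most $o(1)$.

*Proof.* The list index of Lemma A.1 has load $TN^{o(1)}$. Apply Lemma A.2. ∎

## B Lower bound for every system

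From now on relevance is Gaussian. For $V\subseteq\mathcal D$, put
$$\tilde V=\{x:[x]\in V,\ |x-[x]|\le1\}.$$

**Lemma B.1 (Passing to Gaussian space).** The relevance distributions are linearly independent and bounded below by $e^{-N^{o(1)}}$. For every $V$ and $q$,
$$\gamma(\tilde V)\le\mu(V)\le\gamma(\tilde V)+N^{-2},\qquad\Pr[d^*\in V]\le\frac2N+e^{3s}\gamma_{sq}(\tilde V).\tag{8}$$

*Proof.* A nonzero combination of $n$ distinct real exponentials has at most $n-1$ real zeros. So the functions $x\mapsto e^{\beta ax}$, for the at most $g$ coordinate values $a$, are independent on the $g$ grid points. Their tensor products are then independent as well. The lower bound follows from $|\mathcal D|=g^r$ and $|d|\le\sqrt{2r\ln(2g)}$.

Let $X\sim\gamma$, so that $[X]\sim\mu$. The bounded intervals have total length $O(\sqrt{\ln g})$. On the two unbounded intervals, the conditional mean and median have that order too. Hence $\mathbb E|X-[X]|=O(r\sqrt{\ln g}/g)\le N^{-2}$, and Markov's inequality gives the first part of Eq. (8).

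The set $F=\{d:\langle q,d\rangle\ge s-2\}$ has measure at least $\gamma\{\langle q,x\rangle\ge s-1\}-N^{-2}\ge(\ln N)/N$. It therefore misses $C$ with probability at most $1/N$. Thus
$$\Pr[d^*\in V]\le\frac1N+N\mu(V\cap F)\le\frac2N+N\gamma\big(\tilde V\cap\{\langle q,x\rangle\ge s-3\}\big).$$
On the last half-space, $d\gamma_{sq}/d\gamma=e^{s\langle q,x\rangle-s^2/2}\ge Ne^{-3s}$. ∎

The next lemma concerns a mixture of shifts that puts very little mass in each half-space at height $h-1$. Up to a small error, such a mixture raises the probability of a rare set no more than the Gaussian bound for one shift of length $h$ allows.

**Lemma B.2 (Mixtures of shifts).** Let $A$ be a Borel set with $\gamma(A)\le e^{-a^2/2}$, and let $1\le h\le a\le\rho$. Let $\pi$ be a finitely supported probability measure on $\{|y|\le\rho\}$, and put
$$\delta=\max_{|w|=1}\pi\{y:\langle w,y\rangle\ge h-1\}.$$
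Then
$$\int\gamma_y(A)\,d\pi(y)\le e^{-(a-h)^2/2}+\rho\,e^{\rho^2/2}\sqrt\delta.$$

*Proof.* Let $Z_t$ be standard Brownian motion in $\mathbb R^r$, and define
$$\xi_t(y)=e^{\langle y,Z_t\rangle-t|y|^2/2},\qquad\Lambda_t=\int\xi_t\,d\pi,\qquad b_t=\frac1{\Lambda_t}\int y\,\xi_t(y)\,d\pi(y).$$
Then $\Lambda$ is a martingale with $d\Lambda_t=\Lambda_t\langle b_t,dZ_t\rangle$. The quantity to bound is $\mathbb E[\Lambda_1;\,Z_1\in A]$. Let $\theta=\inf\{t:|b_t|\ge h\}$.

*The event $\theta>1$.* Put $M_t=\int_0^{t\wedge\theta}\langle b,dZ\rangle$. Then $\Lambda_{1\wedge\theta}=e^{M_1-\langle M\rangle_1/2}$ and $\langle M\rangle_1\le h^2$. For $\alpha\ge1$,
$$\mathbb E\Lambda_{1\wedge\theta}^\alpha\le e^{\alpha(\alpha-1)h^2/2}\;\mathbb Ee^{\alpha M_1-\alpha^2\langle M\rangle_1/2}\le e^{\alpha(\alpha-1)h^2/2}.$$
Hölder's inequality with $\alpha=a/h$ gives
$$\mathbb E[\Lambda_1;\,Z_1\in A,\ \theta>1]\le e^{-(1-1/\alpha)a^2/2}\,e^{(\alpha-1)h^2/2}=e^{-(a-h)^2/2}.$$

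*The event $\theta\le1$.* Put $w=b_\theta/|b_\theta|$ and $F=\{y:\langle w,y\rangle\ge h-1\}$. Under the probability measure $\xi_\theta\pi/\Lambda_\theta$, the variable $\langle w,y\rangle$ is at most $\rho$ and has mean at least $h$. This measure therefore gives $F$ mass at least $1/\rho$. By Cauchy–Schwarz,
$$\Lambda_\theta\le\rho\int_F\xi_\theta\,d\pi\le\rho\sqrt\delta\,\Big(\int\xi_\theta^2\,d\pi\Big)^{1/2}.$$
Each $\xi_t(y)^2$ is a submartingale, so $\mathbb E\,\xi_{1\wedge\theta}(y)^2\le e^{|y|^2}\le e^{\rho^2}$. Optional stopping and Jensen's inequality give
$$\mathbb E[\Lambda_1;\,\theta\le1]=\mathbb E[\Lambda_\theta;\,\theta\le1]\le\rho\,e^{\rho^2/2}\sqrt\delta.\qquad∎$$

**Lemma B.3 (Few directions explain all shifts).** Let $\gamma(A)\le e^{-a^2/2}$ and $1\le a\le\rho$. There is a set $\mathcal W_A$ of $O(r\rho^4e^{\rho^2+a^2})$ points in the unit ball such that, whenever $|y|\le\rho$ and $\gamma_y(A)>0$,
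$$\max_{w\in\mathcal W_A}\langle w,y\rangle\ \ge\ a-\sqrt{2\ln\big(2/\gamma_y(A)\big)}-3.$$

*Proof.* For each integer $1\le h\le a$, let
$$Y_h=\{y:|y|\le\rho,\ \gamma_y(A)\ge2e^{-(a-h)^2/2}\}.$$
Choose a maximal $1$-separated subset of $Y_h$. It has at most $(2\rho+1)^r$ points.

Apply Lemma B.2 to the uniform measure on any nonempty subset of these points. It shows that some half-space $\{\langle w,y\rangle\ge h-1\}$, with $|w|=1$, contains a fraction at least $\delta_0=\rho^{-2}e^{-\rho^2-a^2}$ of the subset. Remove the covered points and repeat. After at most $1+\delta_0^{-1}r\ln(2\rho+1)$ rounds, none remain. Every $y\in Y_h$ then has $\langle w,y\rangle\ge h-2$ for one of the chosen vectors.

Let $\mathcal W_A$ contain $0$ and the vectors chosen for all $h$. Given $y$, put $h=\lfloor a-\sqrt{2\ln(2/\gamma_y(A))}\rfloor$. If $h\ge1$, then $y\in Y_h$ and the claim follows. Otherwise $w=0$ suffices. ∎

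**Theorem B.4 (Polytope bound).** For every system with redundancy $R$ and cost at most $N^{\tau+o(1)}$, there is a set $\mathcal W$ of at most $RN^{15}$ points in the unit ball with the following property. For every query $q$ with recall at least $1/\ln N$, some $u\in\operatorname{conv}\mathcal W$ satisfies Eq. (3).

*Proof.* If $R\ge|\mathcal Q|$, take $\mathcal W=\mathcal Q$ and $u=q$. Otherwise $\ln R\le r\ln g\le N^{o(1)}$.

Take the list index of Lemma A.1. Its sets satisfy $\gamma(\tilde A)\le e^{-a^2/2}$, where
$$a=\sqrt{2\ln\big(N/\ln(RN^4)\big)}=(1-o(1))s.$$
Apply Lemma B.3 to each $\tilde A$ with $\rho=2s$. Let $\mathcal W$ contain $0$ and all the resulting points. Since $e^{\rho^2+a^2}\le N^{10}$, we have $|\mathcal W|\le RN^{14+o(1)}$.

Fix a query with recall at least $1/\ln N$, and put $U=\bigcup\mathcal L_q$. Lemma A.1 and Eq. (8) give
$$\gamma_{sq}(\tilde U)\ge\frac{e^{-3s}}{2\ln N}\ge2e^{-4s}.$$

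Now let $|v-q|\le1$ and $z=s(v-q)$. For $Z\sim\gamma$,
$$\gamma_{sv}(\tilde U)=\mathbb E\big[e^{\langle z,Z\rangle-|z|^2/2};\ sq+Z\in\tilde U\big].$$
The event $\langle z,Z\rangle<-s\sqrt{8s}$ has probability at most $e^{-4s}$. Discarding it gives
$$\gamma_{sv}(\tilde U)\ge e^{-4s-s\sqrt{8s}-|z|^2/2}=N^{-|v-q|^2-o(1)}.$$
The list has at most $N^{\tau+o(1)}$ members, so one of them has $\gamma_{sv}(\tilde A)\ge N^{-\tau-|v-q|^2-o(1)}$. Apply Lemma B.3 at $y=sv$ and divide by $s$. Uniformly in $v$,
$$\max_{u\in\operatorname{conv}\mathcal W}\ \Big(\langle u,v\rangle+\sqrt{\tau+|v-q|^2}\Big)\ge1-o(1).$$
This also holds for $|v-q|>1$, by taking $u=0$.

The expression is continuous, affine in $u$ and convex in $v$, and $\operatorname{conv}\mathcal W$ is compact. By the minimax theorem [16], a single $u$ satisfies the inequality for all $v\in\mathbb R^r$. For this $u$, the infimum over $v$ is
$$\langle u,q\rangle+\inf_{t\ge0}\big(\sqrt{\tau+t^2}-|u|t\big)=\langle u,q\rangle+\sqrt{\tau(1-|u|^2)}.\qquad∎$$

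## C The optimal trade-off

**Theorem C.1 (Arbitrary query sets).** Fix $\tau\in(0,1)$ and an integer $j\ge1$.

1. Some standard system has cost at most $N^{\tau+o(1)}$, recall $1-o(1)$ on every query, and $\ln R\le\mathsf H(\tau)+\ln N$.
2. Every system with cost at most $N^{\tau+o(1)}$ and recall at least $1/\ln N$ on every query has $\ln R\ge\mathsf H(\tau+1/j)/(j+1)-15\ln N$.

*Proof.* (1) Take a smallest cover by balls of squared radius $\tau$. If a ball with center $c$ contains $q$, then $c\ne0$, and $w=c/|c|$ satisfies $\langle w,q\rangle\ge\sqrt{1-\tau}$. Give $q$ the list with the single member
$$A_w=\{d:\langle w,d\rangle\ge s\sqrt{1-\tau}-s^{3/4}\}.$$
By Eq. (8), $\mu(A_w)\le N^{\tau-1+o(1)}$. The same equation bounds the probability that $d^*$ lies outside $A_w$ by
$$\frac2N+e^{3s}e^{-(s^{3/4}-1)^2/2}=o(1).$$
Apply Lemma A.2.

(2) Take $\mathcal W$ and $u$ from Theorem B.4, and put $\sigma^2=1-|u|^2$. Let $\hat u$ be the average of $j+1$ independent points of $\mathcal W$, each with mean $u$. Since $|u-q|^2=2(1-\langle u,q\rangle)-\sigma^2$, Eq. (3) gives
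$$\mathbb E|\hat u-q|^2\le|u-q|^2+\frac{\sigma^2}{j+1}\le2\sigma\sqrt\tau-\frac{j\,\sigma^2}{j+1}+o(1)\le\tau+\frac\tau j+o(1).$$
This is at most $\tau+1/j$. The at most $(RN^{15})^{j+1}$ possible averages therefore cover $\mathcal Q$ at that squared radius. ∎

The next proof uses two standard facts about $Z\sim\gamma$ [18].

- *Sudakov–Fernique.* If $n\to\infty$ vectors have pairwise squared distances at least $2\sigma^2$, then $\mathbb E\max_i\langle w^{(i)},Z\rangle\ge(\sigma-o(1))\sqrt{2\ln n}$.
- *Concentration.* A $K$-Lipschitz function of $Z$ falls at least $t$ below its mean with probability at most $e^{-t^2/(2K^2)}$.

**Theorem C.2 (Exact rate).** Fix $\nu$ and $\tau\in(0,1)$. Let $\mathcal Q=\mathcal Q_\nu$ be nonempty, with $r/\ln N\to\infty$.

1. Some standard system has cost at most $N^{\tau+o(1)}$, recall $1-o(1)$ on every query, and $\ln R\le r(\mathsf I_\nu(\tau)+o(1))$.
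2. Every system with cost at most $N^{\tau+o(1)}$ and average recall at least $2/\ln N$ has $\ln R\ge r(\mathsf I_\nu(\tau)-o(1))$.

*Proof.* Write $\Psi=\mathbb E[QW]+\sqrt{\tau(1-\mathbb E\bar W^2)}$. As functions of the conditional law of $W$ given $Q$, the quantity $\Psi$ is concave, $I(Q;W)$ is convex and $\mathbb EW^2$ is linear.

The choice $W=Q/\sqrt{1+\tau}$ has $\Psi=\sqrt{1+\tau}>1$ and $I(Q;W)=H(Q)$. Mixing in a small amount of this choice shows two things. Requiring $\Psi>1$ leaves the infimum in Eq. (5) unchanged. Allowing $\Psi\ge1-o(1)$ changes it by $o(1)$.

*Part 1: the codebook.* Fix a feasible $W$ with $\Psi>1$. Adding an independent symmetric variable $\pm\sqrt{1-\mathbb EW^2}$ preserves $\Psi$ and does not increase the information. So assume $\mathbb EW^2=1$. Put
$$I=I(Q;W),\qquad\alpha=\mathbb E[QW],\qquad\sigma^2=1-\mathbb E\bar W^2.$$
Since $\alpha\le1<\Psi$, we have $\sigma>0$. Choose $0<\eta<\sigma^2$ so small that
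$$\alpha-\eta+\sqrt{\tau(\sigma^2-\eta)}>1+3\eta.\tag{9}$$

Let $P$ be the law of a word $w\in\mathbb R^r$ whose coordinates are independent copies of $W/\sqrt r$. Define $P_q$ in the same way, but draw coordinate $i$ conditionally on $Q=\sqrt r\,q_i$. Let $u_q$ be the mean of $P_q$. Call $w$ *typical* for $q$ if
$$|w|\le1+\eta,\quad\langle w,q\rangle\ge\alpha-\eta,\quad|w-u_q|^2\ge\sigma^2-\eta,\quad P_q(w)\le e^{r(I+\eta)}P(w).$$
Call two words *far* if their squared distance is at least $2(\sigma^2-\eta)$.

Under $P_q$, the quantities $|w|^2$, $\langle w,q\rangle$, $|w-u_q|^2$ and $r^{-1}\ln(P_q(w)/P(w))$ have means $1$, $\alpha$, $\sigma^2$ and $I$. For a fixed typical word $w'$,
$$\mathbb E|w-w'|^2=\sigma^2+|u_q-w'|^2\ge2\sigma^2-\eta.$$
Each of these five quantities is an average of $r$ independent bounded variables. By Hoeffding's inequality [11], each corresponding condition fails with probability $e^{-\Omega(r)}$.

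Let $n=\lceil N^\tau\rceil=e^{o(r)}$. Given at most $n$ typical words, a sample from $P_q$ is typical and far from all of them with probability at least $1/2$. By the last typicality condition, a sample from $P$ has this property with probability at least $\frac12e^{-r(I+\eta)}$.

Draw $n$ independent batches from $P$, each of size $\lceil2e^{r(I+\eta)}\ln(2n|\mathcal Q|)\rceil$. For each query, select from each batch in turn a typical word that is far from the earlier selections. Each selection fails with probability at most $1/(2n|\mathcal Q|)$. Hence there is a codebook of size at most $e^{r(I+\eta+o(1))}$ that contains, for every query, $n$ typical and pairwise far words $w^{(1)},\dots,w^{(n)}$.

*Part 1: the lists.* Give the query the list of the sets
$$A_w=\{d:\langle w,d\rangle\ge(1+\eta)(s+1)\},\qquad w\in\{w^{(1)},\dots,w^{(n)}\}.$$
By Eq. (8), each has measure at most $2/N$. The load is therefore at most $3n$.

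Let $X\sim\gamma_{sq}$. By Sudakov–Fernique and Eq. (9),
$$\mathbb E\max_i\langle w^{(i)},X\rangle\ge(1+3\eta)s.$$
Let $V$ be the set of documents not covered by the list. On $\tilde V$, this maximum is below $(1+\eta)(s+2)\le(1+2\eta)s$. The maximum is $(1+\eta)$-Lipschitz, so concentration gives $\gamma_{sq}(\tilde V)\le e^{-\Omega(s^2)}$. By Eq. (8), the coverage is $1-o(1)$.

Apply Lemma A.2. Finally, let $I\to\mathsf I_\nu(\tau)$ and $\eta\to0$ sufficiently slowly.

*Part 2.* At least a fraction $1/\ln N$ of the queries have recall at least $1/\ln N$. Coordinate permutations act transitively on $\mathcal Q_\nu$. By a union bound, some $\lceil\ln N\cdot\ln(2|\mathcal Q|)\rceil$ permuted copies of this set of queries cover $\mathcal Q_\nu$.

Take the union of the corresponding copies of the set from Theorem B.4, and call it $\mathcal W$. Then $\ln|\mathcal W|\le\ln R+o(r)$, and every query has a point $u_q\in\operatorname{conv}\mathcal W$ satisfying Eq. (3).

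Draw $q$ uniformly, and then draw $w\in\mathcal W$ with $\mathbb E[w\mid q]=u_q$. Draw an independent uniform coordinate $i$, and set $Q=\sqrt r\,q_i$ and $W=\sqrt r\,w_i$. Then $Q\sim\nu$ and
$$\mathbb EW^2\le1,\qquad\mathbb E[QW]=\mathbb E\langle u_q,q\rangle,\qquad\mathbb E\bar W^2\le\mathbb E|u_q|^2.$$
The last inequality holds because $Q$ is a function of $(q,i)$. Averaging Eq. (3) and using concavity of the square root gives $\Psi\ge1-o(1)$. Hence $I(Q;W)\ge\mathsf I_\nu(\tau)-o(1)$.

Since $\ln|\mathcal Q_\nu|=rH(Q)-O(\ln r)$ and conditioning reduces entropy,
$$\ln|\mathcal W|\ge I(q;w)\ge\ln|\mathcal Q_\nu|-\sum_{l=1}^rH(q_l\mid w_l)\ge r\,I(Q;W)-O(\ln r).\qquad∎$$

**Corollary C.3 (Sign queries).** If $\nu$ is uniform on $\{-1,1\}$, then $\mathsf I_\nu(\tau)=\ln2-\mathsf h\big(\tau/(1+\tau)\big)$.

*Proof.* Let $W$ be feasible and put $\alpha=\mathbb E[QW]$. Cauchy–Schwarz gives $\mathbb E\bar W^2\ge\alpha^2$. Hence $\alpha+\sqrt{\tau(1-\alpha^2)}\ge1$, which implies $\alpha\ge\alpha_0:=(1-\tau)/(1+\tau)$.

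Put $M=\mathbb E[Q\mid W]$. Since $\alpha=\mathbb E[MW]$ and $\mathbb EW^2\le1$, we have $\mathbb EM^2\ge\alpha_0^2$. The function
$$\psi(t)=\ln2-\mathsf h\Big(\frac{1-\sqrt t}2\Big)=\sum_{j\ge1}\frac{t^j}{2j(2j-1)}$$
is increasing and convex on $[0,1]$. Therefore
$$I(Q;W)=\mathbb E\,\psi(M^2)\ge\psi(\alpha_0^2)=\ln2-\mathsf h\big(\tau/(1+\tau)\big).$$
Equality is attained by the feasible $W$ obtained by flipping $Q$ with probability $\tau/(1+\tau)$. ∎
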